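# The Optimal Convergence Factor and the Generic Termination Index of the GLHSS Iteration Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-Hermitian generalized saddle point problems, Fan and Zheng analysed the generalized local Hermitian and skew-Hermitian splitting (GLHSS) methods, which contain two Hermitian parameter matrices $Q_1,Q_2$ and an arbitrary matrix $Q_3$. We ask how much $Q_3$ can accomplish. Let the coefficient matrix $\mathcal A$ have a positive definite $n\times n$ leading block, an $m\times n$ constraint block of full row rank and a Hermitian positive semi-definite trailing block. We determine every spectrum that $Q_3$ can produce, and show that the least convergence factor over all parameter matrices is $\sin(|\arg\det\mathcal A|/(n+m))$. If $\det\mathcal A>0$, as for all real problems, the iteration can therefore be made to terminate. For any suitably scaled $Q_2$ and almost every complex Hermitian $Q_1$, we find the exact least number of steps over complex $Q_3$. It depends only on $m$ and $n$, and equals $\lceil (n+m)^2/(nm)\rceil$ when $m<n$ and $\gcd(m,n)>1$.

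## 1. Introduction

We study the generalized saddle point problem

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}\equiv\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.\tag{1.1}
$$

Throughout, $A\in\mathbb C^{n\times n}$ has positive definite Hermitian part $H=\frac12(A+A^*)$, the matrix $B\in\mathbb C^{m\times n}$ has rank $m\ge1$, and $C$ is Hermitian positive semi-definite. We put $N=n+m$. Such systems arise in incompressible flow, mixed finite elements and constrained optimization [3].

Many iterations for (1.1) descend from the Hermitian and skew-Hermitian splitting of Bai, Golub and Ng [1]. Jiang and Cao [10] introduced local variants with parameter matrices in the diagonal blocks. Zhu [22] added a third parameter matrix for $C=0$, and Fan and Zheng [7] treated positive definite $C$. The resulting GLHSS method has the splitting matrix and iteration matrix

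$$
\mathcal M=\begin{bmatrix}Q_1+H&0\\-B+Q_3&Q_2\end{bmatrix},\qquad \mathcal T=I-\mathcal M^{-1}\mathcal A .\tag{1.2}
$$

Here, and always below, $Q_1$ is Hermitian positive semi-definite, $Q_2$ is Hermitian positive definite and $Q_3\in\mathbb C^{m\times n}$ is arbitrary. The convergence analysis in [7] assumes that $H$ dominates the skew-Hermitian part, that $C=\delta Q_2$ and that $B^*Q_2^{-1}Q_3$ is Hermitian. It leaves the optimal parameters open.

Earlier optimality results mainly concern the diagonal blocks. Bai, Parlett and Wang [2] found optimal scalar parameters for Hermitian $A$ and $C=0$. Murphy, Golub and Wathen [14] and Ipsen [9] obtained termination in two steps by taking $A$ and the exact Schur complement as diagonal blocks. Southworth, Sivas and Rhebergen [20] showed that a good Schur complement approximation is necessary for fast convergence when the other blocks of the triangular preconditioner are exact.

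In this paper we ask the complementary question: *if the diagonal blocks approximate nothing in particular, what can $Q_3$ achieve?* We describe all attainable spectra and deduce that, for every problem (1.1),

$$
\min_{Q_1,Q_2,Q_3}\rho(\mathcal T)=\sin\frac{|\vartheta|}{N},\qquad \vartheta=\arg\det\mathcal A\in(-\pi,\pi].\tag{1.3}
$$

Suppose next that $\vartheta=0$ and that $Q_2$ is prescribed up to a positive factor. We prove that, for almost every complex Hermitian $Q_1$, the least $r$ for which $\mathcal T^r=0$ can be achieved is

$$
r_*(m,n)=\begin{cases}\lceil N^2/(mn+1)\rceil,&\gcd(m,n)=1,\\ 5,& m=n\ge3,\\ \lceil N^2/(mn)\rceil,&\text{otherwise.}\end{cases}\tag{1.4}
$$

In particular, $r_*\le n/m+4$, however large or ill-conditioned the problem is. These results describe the limits of the method in exact arithmetic. The matrices $Q_3$ that attain them are in general dense and costly to compute.

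The use of feedback control to design linear solvers appears in Helmke, Jordan and Lanzon [8]. Our spectral problem is a multiplicative inverse eigenvalue problem in the sense of Rosenthal and Wang [17], and a relative of the block completion problems of Silva [18]. Those works concern characteristic polynomials, whereas (1.4) concerns Jordan blocks. To prove it, we study a nilpotent operator together with a subspace, as Boos [5] does. We adapt the reflection method of [4, 11] and Ringel's idea of extending modules that have no maps between them [16]. To our knowledge, (1.3) and the general formula (1.4) are new.

Section 2 treats the spectrum and proves (1.3). Section 3 proves (1.4). Section 4 gives a real construction when $n$ is a proper multiple of $m$. We discuss preconditioned GMRES in Section 5, give examples in Section 6 and conclude in Section 7.

## 2. The Spectra of the GLHSS Iteration Matrices

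The Schur complement $\Sigma=C+BA^{-1}B^*$ has positive definite Hermitian part. Hence $\det\mathcal A=\det A\det\Sigma$ is nonzero, and it is positive for real data. Put $P=Q_1+H$, $\mathcal K=\mathcal M^{-1}\mathcal A$ and

$$
F=P^{-1}A,\quad G=P^{-1}B^*,\quad D=Q_2^{-1}\Sigma,\quad U=\begin{bmatrix}F&G\\0&D\end{bmatrix},\quad L_X=\begin{bmatrix}I&0\\X&I\end{bmatrix}.
$$

**Lemma 2.1.** *We have $\mathcal K=L_XU$, where $X$ and $Q_3$ determine each other through*

$$Q_3=B-BA^{-1}P-Q_2X.\tag{2.1}$$

*In particular, $d:=\det\mathcal K=\det\mathcal A/(\det P\det Q_2)$ does not depend on $Q_3$.*

*Proof.* By (2.1), $\mathcal ML_X=\begin{bmatrix}P&0\\-BA^{-1}P&Q_2\end{bmatrix}$. Multiplying on the right by $U$ gives $\mathcal A$. ∎

Let $\mathcal R$ be the range of $[G,FG,\dots,F^{n-1}G]$. The pair $(F,G)$ is *controllable* if $\mathcal R=\mathbb C^n$. The next two known results hold over both $\mathbb R$ and $\mathbb C$.

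**Lemma 2.2** ([6, 12]). *Let $(F,G)$ be controllable, with $G$ of full column rank $m$. There are positive integers $k_1\ge\dots\ge k_m$ with sum $n$, nonsingular matrices $Z,\Gamma$ and a matrix $Y$ such that*

$$(zI-F)Z\Psi(z)=G\Delta(z),\qquad\det\Delta(z)=\det\Gamma\,\det(zI-F).$$

*Here $\Psi(z)$ is block diagonal with blocks $(1,z,\dots,z^{k_j-1})^T$, and $\Delta(z)=\Gamma\operatorname{diag}(z^{k_j})+Y\Psi(z)$.*

**Lemma 2.3** ([19]). *Let $E$ be a nonsingular, nonscalar $m\times m$ matrix, and let $\prod_{j=1}^m\beta_j\gamma_j=\det E$. Then $E=Z_1Z_2$, where $Z_1$ has the eigenvalues $\beta_j$ and $Z_2$ has the eigenvalues $\gamma_j$.*

Let $\chi$ be the characteristic polynomial of the map induced by $F$ on $\mathbb C^n/\mathcal R$, with $\chi=1$ in the controllable case. We call $(Q_1,Q_2)$ *exceptional* if $m\ge2$ and $FGD=cG$ for a scalar $c$.

**Theorem 2.1.** *Fix $Q_1$ and $Q_2$. As $Q_3$ varies, the characteristic polynomial of $\mathcal K$ runs through exactly the following polynomials.*

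1. *In the non-exceptional case: all monic $p$ of degree $N$ such that $\chi$ divides $p$ and $(-1)^Np(0)=d$.*
2. *In the exceptional case: all $\chi(z)\prod_{j=1}^m(z^2-y_jz+c)$ with $y_j\in\mathbb C$.*

*In case 1, if $\mathcal A,Q_1,Q_2$ are real and $p/\chi$ has only real roots, then $Q_3$ can be taken real.*

*Proof.* The subspace $\mathcal R\oplus\mathbb C^m$ is invariant under $L_XU$, and the quotient contributes the factor $\chi$. The restriction has the same form, with $F$ and $X$ restricted to $\mathcal R$. We may therefore assume that $(F,G)$ is controllable.

Taking a Schur complement in $zL_{-X}-U$ and using Lemma 2.2, we obtain

$$
\det(zI-\mathcal K)=\det R_X(z),\qquad R_X(z)=\Gamma^{-1}\big[(zI-D)\Delta(z)-zXZ\Psi(z)\big].
$$

The matrix $X$ freely determines the coefficients of $z,\dots,z^{k_j}$ in column $j$. Thus $R_X$ runs through all polynomial matrices whose $j$th column has leading term $z^{k_j+1}e_j$ and whose constant term is $R^0=-\Gamma^{-1}D\Delta(0)$.

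If $FGD=cG$, then the range of $G$ is $F$-invariant, so $n=m$. When $n=m$, we may take $Z=G$, $\Gamma=I$ and $\Delta(z)=zI-G^{-1}FG$. Then $R^0=DG^{-1}FG$, which equals $cI$ exactly when $FGD=cG$. In that event $R_X=(z^2+c)I-zY'$ with $Y'$ arbitrary, which proves case 2.

In case 1 the conditions are clearly necessary. For sufficiency, divide the roots of $p$ into two groups of size $m$ and further groups of sizes $k_1-1,\dots,k_m-1$. Let $R_1(z)$ be the diagonal matrix of the monic polynomials whose roots are these further groups. We seek

$$R_X(z)=(zI-Z_1)(zI-Z_2)R_1(z),\qquad Z_1Z_2=E:=R^0R_1(0)^{-1}.$$

Any such product has the required leading and constant terms. Moreover, $\det E$ is the product of the first $2m$ roots. It remains to give these roots to $Z_1$ and $Z_2$ as eigenvalues.

For $m=1$ this is immediate. For $n=m\ge2$, the matrix $E=R^0$ is nonscalar and Lemma 2.3 applies. For $n>m\ge2$ we have $k_1\ge2$, so adding $1$ to the $(2,1)$ entry of $R_1$ changes neither its determinant nor the leading terms of its columns. The two versions of $R_1(0)$ are not proportional. One of them therefore makes $E$ nonscalar, and Lemma 2.3 applies again. All steps are real under the stated real hypotheses. ∎

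**Corollary 2.1.** *Let $\ell=N-\deg\chi$. Let $\zeta$ be the principal $\ell$th root of $(-1)^{\deg\chi}d/\chi(0)$ or, in the exceptional case, the principal square root of $c$. Then*

$$\min_{Q_3}\rho(\mathcal T)=\max\{|1-\mu|:\ \mu=\zeta\ \text{ or }\ \chi(\mu)=0\}.$$

*Proof.* By the Grace–Walsh–Szegő theorem [15], a closed disc containing $\mu_1,\dots,\mu_k$ contains a point $\mu$ with $\mu^k=\mu_1\cdots\mu_k$. Apply this to the disc $|1-\mu|\le\rho(\mathcal T)$ and the $\ell$ free eigenvalues, or one pair of them in the exceptional case. The principal root is the one nearest to $1$, so the lower bound follows. By Theorem 2.1, all free eigenvalues can be placed at $\zeta$. ∎

Now fix a Hermitian positive definite matrix $Q$ and let $Q_2=Q/\delta$ with $\delta>0$. The choice in [7] is $Q=C$. Define

$$
\mu_*=e^{i\vartheta/N}\cos\frac\vartheta N,\qquad \delta_*=\left(\frac{|\mu_*|^N\det P\det Q}{|\det\mathcal A|}\right)^{1/m}.\tag{2.2}
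$$

Here $|\vartheta|/N<\pi/2$. This is clear for $N\ge3$, and for $N=2$ it holds because $\det\mathcal A=AC+|B|^2$ has positive real part. The choice $\delta=\delta_*$ gives $d=\mu_*^N$. Unless stated otherwise, "almost every" refers to Lebesgue measure on the complex Hermitian matrices.

**Theorem 2.2.** *Every GLHSS method for (1.1) satisfies $\rho(\mathcal T)\ge\sin(|\vartheta|/N)$. For every $Q$ and almost every $Q_1$, equality holds with $Q_2=Q/\delta_*$ and a suitable $Q_3$. If $\mathcal A$ and $Q$ are real, then for almost every real symmetric $Q_1$, this $Q_2$ and a suitable real $Q_3$ give $\mathcal T^N=0$.*

*Proof.* For the bound we may assume $\rho=\rho(\mathcal T)<1$. Each eigenvalue of $\mathcal K$ then has an argument of modulus at most $\arcsin\rho$. These arguments sum to $\vartheta$ modulo $2\pi$, so $|\vartheta|\le N\arcsin\rho$.

We next show that $(F,G)$, or equivalently $(A^{-1}P,A^{-1}B^*)$, is controllable for almost every $P$. Let $v_1$ be the first column of $A^{-1}B^*$. It suffices to show that the polynomial

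$$\det[v_1,A^{-1}Pv_1,\dots,(A^{-1}P)^{n-1}v_1]$$

is nonzero at one Hermitian $P$, definite or not. Choose $v_j\ne0$ orthogonal to $Av_1,\dots,Av_{j-1}$, and put $V=[v_1,\dots,v_n]$. Then $V^*AV$ is upper triangular with nonzero diagonal. Define $P$ by $V^*PV=\operatorname{tridiag}(1,0,1)$. The matrix $V^{-1}A^{-1}PV=(V^*AV)^{-1}V^*PV$ is unreduced upper Hessenberg, so $v_1$ is cyclic. For real data this $P$ can be taken real.

A controllable pair can be exceptional only if $n=m\ge2$ and $AP^{-1}B^*Q^{-1}\Sigma$ is a multiple of $B^*$. This confines $P$ to a line. Hence, for almost every $Q_1$, Theorem 2.1 lets us place all eigenvalues of $\mathcal K$ at $\mu_*$. Finally, $|1-\mu_*|=\sin(|\vartheta|/N)$, and $\mu_*=1$ for real data. ∎

## 3. Finite Termination

We now determine how small the Jordan blocks of these optimal iterations can be.

A *triple* $\mathbf V=(V,J,W)$ consists of a finite-dimensional complex space $V$, a nilpotent operator $J$ on $V$ and a subspace $W$, which need not be invariant. A *morphism* of triples is a linear map that intertwines the operators and maps subspace into subspace. A triple is a *brick* if all its endomorphisms are scalar. A pair $(m,n)$ of positive integers is *$r$-feasible* if there is a brick with

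$$J^r=0,\qquad\dim W=m,\qquad\dim V=m+n.$$

In this definition we allow $m>n$. Put $W_0=\{0\}\oplus\mathbb C^m$ and

$$\Omega_r=\{L_XK:\ X\in\mathbb C^{m\times n},\ (K-I)^r=0\}\subset SL_N(\mathbb C).$$

In this section, "open", "closed" and "dense" refer to the Zariski topology. We use three standard facts. The image of a regular map is constructible. A dense constructible set contains a nonempty open set. A regular map between smooth irreducible complex varieties has dense image exactly when its differential is onto at some point.

The first lemma is a version of the trivial centralizer argument used for the Deligne–Simpson problem [13].

**Lemma 3.1.** *The set $\Omega_r$ is dense in $SL_N(\mathbb C)$ if and only if $(m,n)$ is $r$-feasible.*

*Proof.* The set $\Omega_r$ is the union of the images of the maps $(X,g)\mapsto L_XgK_0g^{-1}$, $g\in GL_N(\mathbb C)$, taken over finitely many Jordan matrices $K_0$. It is dense exactly when one of these maps has a surjective differential somewhere. With $K=gK_0g^{-1}$, the image of the differential is $L_X\mathcal EK$, where

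$$\mathcal E=\{(L_{X'}-I)+Y-KYK^{-1}:\ X'\in\mathbb C^{m\times n},\ Y\in\mathbb C^{N\times N}\}.$$

Surjectivity means that $\mathcal E$ is the whole space of traceless matrices. The annihilator of $\mathcal E$ under the trace form consists of the matrices $Z$ with $Z_{12}=0$ and $ZK=KZ$. These are the endomorphisms of $(\mathbb C^N,K-I,W_0)$. So the differential is onto exactly when this triple is a brick. Every triple with the given dimensions and $J^r=0$ is isomorphic to one of this form. ∎

**Lemma 3.2.** *Let $n'=(r-2)m-n$.*

1. *$(m,n)$ is $r$-feasible if and only if $(n,m)$ is.*
2. *If $n'\ge1$, then $(m,n)$ is $r$-feasible if and only if $(m,n')$ is.*
3. *If $n'\le0$, then $(m,n)$ is $r$-feasible if and only if $m=1$ and $n'\ge-1$.*

*Proof.* For part 1, pass to the dual space, the transposed operator and the annihilator of $W$.

Let $\Lambda=\mathbb C[t]/(t^r)$. Call a submodule $\mathcal N\subset\Lambda^m$ *rigid* if the only constant matrices $Z\in\mathbb C^{m\times m}$ with $Z\mathcal N\subset\mathcal N$ are scalar. We need two facts.

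(a) *If $m\ge2$ and $\mathcal N$ is rigid, then $\mathcal N\cap\mathbb C^m=0$ and $\operatorname{codim}\mathcal N>m$.*

If $0\ne w\in\mathcal N\cap\mathbb C^m$, then the nonscalar matrix $we_1^T$ maps $\Lambda^m$ into $\mathcal N$. So the intersection is zero. If the codimension were $m$, then $t$ would act on $\Lambda^m/\mathcal N\cong\mathbb C^m$ as a matrix $J$, and $\mathcal N=\{\sum t^jw_j:\sum J^jw_j=0\}$. Every matrix commuting with $J$ would preserve $\mathcal N$, and some such matrix is nonscalar.

(b) *For $m,n\ge1$, the pair $(m,n)$ is $r$-feasible exactly when $\Lambda^m$ has a rigid submodule of codimension $m+n$.*

In a brick we have $W+JV=V$. Otherwise a nonzero functional vanishing on $W+JV$, multiplied by a nonzero vector of $\ker J$, would be an endomorphism of rank one. Since $J$ is nilpotent, $W$ generates $V$. The triple is therefore of the form $(\Lambda^m/\mathcal N,t,\mathbb C^m)$, and its endomorphisms are the constant matrices that preserve $\mathcal N$. Conversely, a rigid $\mathcal N$ of codimension $m+n$ meets $\mathbb C^m$ trivially, by (a) if $m\ge2$ and because $\mathcal N\ne\Lambda$ if $m=1$. It thus defines a brick with the required dimensions.

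Now let $\langle u,v\rangle$ be the coefficient of $t^{r-1}$ in $u^Tv$. This is a nondegenerate symmetric bilinear form on $\Lambda^m$. Multiplication by $t$ is self-adjoint, and the adjoint of a constant matrix $Z$ is $Z^T$. Thus $\mathcal N\mapsto\mathcal N^\perp$ preserves rigidity and exchanges the codimensions $m+n$ and $rm-(m+n)=m+n'$.

With (b), this proves part 2. With (a), it proves part 3 for $m\ge2$. For $m=1$ every submodule is rigid, so feasibility means $1+n\le r$, that is, $n'\ge-1$. ∎

**Lemma 3.3.** *The pairs $(1,1)$ and $(2,2)$ are $4$-feasible. Every pair with $m\le n\le3m/2$ is $5$-feasible.*

*Proof.* Form a list $N_1\ge N_2\ge\cdots$ of $n-m$ fives, $\lfloor(3m-2n)/2\rfloor$ fours and, if $m$ is odd, one two. Define triples $\mathbf V_j$ by letting $t$ act on $V_j=\mathbb C[t]/(t^{N_j})$, with

$$W_j=\operatorname{span}\{1,\ t+jt^3\}\quad(N_j\ge4),\qquad W_j=\operatorname{span}\{1\}\quad(N_j=2).$$

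Then $\sum\dim W_j=m$ and $\sum N_j=m+n$.

A morphism $\mathbf V_j\to\mathbf V_k$ is multiplication by some $h\in W_k$ with $t^{N_j}h=0$. There are three cases.

- If $N_j,N_k\ge4$, write $h=a+b(t+kt^3)$. The element $h(t+jt^3)$ lies in $W_k$ and has $t^2$-coefficient $b$, so $b=0$. Then $a(j-k)=0$.
- If $N_j=2$ and $N_k\ge4$, then $t^2h=0$ forces $h=0$.
- If $N_k=2$, then $h$ is constant. If also $N_j\ge4$, then $ht\in W_k$ forces $h=0$.

So each $\mathbf V_j$ is a brick, and all morphisms between different ones vanish. This settles $(1,1)$ and $(2,2)$. For the remaining pairs we join these bricks into a triple $\mathbf V$ on $V=\bigoplus V_j$.

*Case I: $n>m$.* Here $N_1=5$. For $j\ge2$, the module maps $V_j\to V_1$ form a space of dimension $N_j$. The linear maps $W_j\to V_1/W_1$ form a space of dimension $3\dim W_j>N_j$. Choose a linear map $\theta_j:W_j\to V_1$ that is not congruent modulo $W_1$ to the restriction of any module map. Let $J$ be multiplication by $t$, and put

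$$W=W_1+\sum_{j\ge2}\{w+\theta_jw:\ w\in W_j\}.$$

*Case II: $n=m\ge3$.* Here $N_1=4$. Put $W=\bigoplus W_j$. Let $J$ act on the monomial bases as multiplication by $t$, except that for $j\ge2$ it sends $t^{N_j-1}\in V_j$ to $t^{N_j-1}\in V_1$.

In both cases $J^5=0$ and $W\cap V_1=W_1$. The inclusion of $\mathbf V_1$ and the projections $\pi_j:\mathbf V\to\mathbf V_j$, $j\ge2$, are morphisms. Moreover,

$$\text{for } j\ge2,\text{ no morphism }\mathbf V_j\to\mathbf V\text{ has the form }v\mapsto v+\phi(v)\text{ with }\phi(V_j)\subset V_1.\tag{3.1}$$

In Case I this follows from the choice of $\theta_j$. In Case II, applying $J^{N_j}$ to the image of $1$ gives $t^{N_j-1}+t^{N_j}\phi(1)$, which is nonzero in $V_1$.

Let $Z$ be an endomorphism of $\mathbf V$. Since $\pi_jZ|_{V_1}=0$ for $j\ge2$, the map $Z$ restricts to an endomorphism of $\mathbf V_1$. After subtracting a scalar we may assume $ZV_1=0$. Then each $Z|_{V_j}$ is a morphism $\mathbf V_j\to\mathbf V$, because our modifications of $J$ and $W$ take values in $V_1$. For $j,k\ge2$, the map $\pi_kZ|_{V_j}$ is zero if $k\ne j$ and is a scalar if $k=j$. By (3.1) this scalar is zero. Thus $Z|_{V_j}$ is a morphism into $\mathbf V_1$, and it vanishes. Hence $\mathbf V$ is a brick. ∎

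**Lemma 3.4.** *For $m\ge3$, the pair $(m,m)$ is not $4$-feasible.*

*Proof.* For $K\in SL_{2m}(\mathbb C)$ with $K_{12}$ and $(K^{-1})_{12}$ nonsingular, put $E=-[(K^{-1})_{12}]^{-1}K_{12}$. Both blocks are unchanged when $K$ is replaced by $L_XK$. Let $\mathcal O$ be the open set on which $E$ is defined and $E+E^{-1}$ has distinct eigenvalues. It is nonempty, since it contains

$$\begin{bmatrix}0&-E\\I&0\end{bmatrix},\qquad E=\operatorname{diag}(2,3,\dots,m,1/m!).$$

By Lemma 3.1, it suffices to show that no $K\in\mathcal O$ satisfies $(K-I)^4=0$.

Let $\Pi=\begin{bmatrix}0\\I_m\end{bmatrix}$. The columns of $[\Pi,K^{-1}\Pi]$ form a basis, and $K\Pi=\Pi Y-K^{-1}\Pi E$ for some $Y$. In this basis, the coefficient of $\Pi$ in $K^{-2}(K-I)^4\Pi$ is

$$Y^2-4Y+6I-E-E^{-1}.$$

Suppose $(K-I)^4=0$. Then $Y$ commutes with $E+E^{-1}$, so each eigenvector $v$ of $E+E^{-1}$ satisfies $Yv=yv$ and $Ev=ev$ for some scalars $y,e$. The plane spanned by $\Pi v$ and $K^{-1}\Pi v$ is $K$-invariant, and $K$ has determinant $e$ on it. Hence $e=1$ for every such $v$. This gives $E=I$, a contradiction. ∎

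**Lemma 3.5.** *The pair $(m,n)$ is $r$-feasible if and only if $r\ge r_*(m,n)$.*

*Proof.* With $n'=(r-2)m-n$, put

$$q=(m+n)^2-rmn=m^2-nn'=(m+n')^2-rmn'.$$

If $\gcd(m,n)=1$, the condition $r\ge r_*$ says that $q\le r$. If $\gcd(m,n)>1$, it says that $q\le0$, with the case $r=4$, $m=n\ge3$ excluded. Note that $\gcd(m,n')=\gcd(m,n)$.

We use induction on $r$ and, for fixed $r$, on $m+n$. By Lemma 3.2(1), assume $m\le n$.

*Case I: $n'\le0$.* Then $q=(m+n')^2+rm|n'|>0$. The condition holds exactly when $\gcd(m,n')=1$ and $q\le r$, that is, when $m=1$ and $n'\in\{0,-1\}$. This agrees with Lemma 3.2(3).

*Case II: $1\le n'<n$.* The smaller pair $(m,n')$ has the same $q$ and the same greatest common divisor. If $r=4$, then $n'<m<n$, so neither pair is excluded. Apply Lemma 3.2(2) and induction.

*Case III: $n'\ge n$.* Then $2n\le(r-2)m$, so $r\ge4$ and $q\le m^2-n^2\le0$. If $r=4$, then $m=n$, and Lemmas 3.3 and 3.4 apply. If $r=5$, then $n\le3m/2$, and Lemma 3.3 applies. If $r\ge6$, then

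$$(m+n)^2\le3mn+\tfrac12(r-2)mn\le(r-1)mn.$$

By induction the pair is $(r-1)$-feasible, and hence $r$-feasible. ∎

It remains to pass from generic matrices to a given problem. Let $\mathcal P$ be the group of nonsingular block lower triangular matrices, which is the stabilizer of $W_0$. Call a set *stable* if it is invariant under $K\mapsto L_XK$ and under conjugation by $\mathcal P$. The sets $\Omega_r$ are stable, since the matrices $L_X$ form a normal subgroup of $\mathcal P$.

**Lemma 3.6.** *Let $\mathcal X$ be a proper, closed, stable subset of $GL_N(\mathbb C)$. For every problem (1.1) and every $Q$, we have $\operatorname{diag}(P,Q)^{-1}\mathcal A\notin\mathcal X$ for almost every Hermitian positive definite $P$.*

*Proof.* A polynomial that vanishes on a set of Hermitian matrices of positive measure vanishes on all complex matrices. If the assertion failed, we would therefore have $M^{-1}\mathcal A\in\mathcal X$ for every $M\in\mathcal P$ with $M_{22}=Q$.

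Since $B^*$ is injective, $W_0\cap\mathcal A^{-1}W_0=0$. Given $g\in GL_m(\mathbb C)$, choose $p\in\mathcal P$ acting as $g$ on $W_0$ and as the identity on $\mathcal A^{-1}W_0$. Then $p'=\mathcal Ap\mathcal A^{-1}$ is the identity on $W_0$, and

$$p^{-1}M^{-1}\mathcal Ap=(p'^{-1}Mp)^{-1}\mathcal A,\qquad(p'^{-1}Mp)_{22}=Qg.$$

Hence $\mathcal X$ contains $\mathcal{PA}$ and, by conjugation, $\mathcal{PAP}$.

The group $\mathcal P$ acts transitively on the $m$-dimensional subspaces that meet $W_0$ trivially, and $\mathcal AW_0$ is one of them. Thus $\mathcal{PAP}$ contains every nonsingular $K$ with $KW_0\cap W_0=0$. These matrices are dense, which contradicts the properness of $\mathcal X$. ∎

**Theorem 3.1.** *Fix a problem (1.1) and a Hermitian positive definite $Q$. For almost every complex Hermitian $Q_1$, with $Q_2=Q/\delta_*$,*

$$\min\{r:\ (\mathcal K-\mu_*I)^r=0\ \text{ for some }Q_3\in\mathbb C^{m\times n}\}=r_*(m,n).$$

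*In particular, if $\det\mathcal A>0$, then $r_*(m,n)$ is the least $r$ for which some $Q_2=Q/\delta$ and some $Q_3$ give $\mathcal T^r=0$.*

*Proof.* By Lemmas 3.1 and 3.5, the stable set

$$\mathcal Y=(SL_N(\mathbb C)\setminus\Omega_{r_*})\cup\Omega_{r_*-1}$$

has dimension at most $N^2-2$. Let $\mathcal X$ be the closure in $GL_N(\mathbb C)$ of the set of nonzero multiples of elements of $\mathcal Y$. It is proper, stable and invariant under scaling. If $K\notin\mathcal X$ and $\mu^N=\det K$, then $K/\mu\in\Omega_{r_*}\setminus\Omega_{r_*-1}$. This means that

$$\min\{r:\ (L_XK-\mu I)^r=0\ \text{ for some }X\}=r_*.\tag{3.2}$$

As $Q_3$ varies, $\mathcal K$ runs through the matrices $L_XK$ with

$$K=\operatorname{diag}(P,Q/\delta_*)^{-1}\mathcal A=\delta_*\operatorname{diag}(\delta_*P,Q)^{-1}\mathcal A.$$

The map $P\mapsto\delta_*P=\text{const}\cdot(\det P)^{1/m}P$ is a diffeomorphism of the positive definite cone, so its inverse preserves null sets. By Lemma 3.6, $K\notin\mathcal X$ for almost every $Q_1$, and (3.2) applies with $\mu=\mu_*$.

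If $\det\mathcal A>0$, then $\mu_*=1$. Nilpotency of $\mathcal T$ forces $d=1$, so no value other than $\delta=\delta_*$ can give termination. ∎

## 4. An Algorithm for Real Parameter Matrices

Theorem 3.1 uses complex parameters. When $n=km$ with $k,m\ge2$, its value $r_*=k+3$ can also be reached by a real construction. The alternating splitting in the next proof is a familiar device for factoring matrices into unipotent ones; compare [21].

**Lemma 4.1.** *Over $\mathbb R$ or $\mathbb C$, a nonderogatory matrix $E$ of order $m\ge2$ with $\det E=1$ is a product $Z_1Z_2$ with $(Z_1-I)^3=(Z_2-I)^2=0$.*

*Proof.* Write $\sum_{j<m}e_{j+1}e_j^T=J_1+J_2$, where $J_2$ contains the terms with $j\equiv m-1\pmod2$. Then $J_1^2=J_2^2=0$ and $e_m^TJ_1=0$. The matrix $L=(I+J_1)(I+J_2)$ is unit lower triangular with unit subdiagonal, so $e_m^TL$ is a cyclic row vector for $L$.

By single-input pole placement [12], there is a vector $v$ such that

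$$L+ve_m^TL=(I+J_1+ve_m^T)(I+J_2)$$

has the characteristic polynomial of $E$. The row $e_m^TL$ is still cyclic for this matrix, which is therefore similar to $E$. Its determinant is $1+e_m^Tv$, so $e_m^Tv=0$. Consequently $(J_1+ve_m^T)^2=J_1ve_m^T$ and $(J_1+ve_m^T)^3=0$. ∎

**Algorithm 4.1.** Let $n=km$ with $k,m\ge2$.

1. Solve $\sum_{j=0}^kF^jG\Delta_j=0$ with $\Delta_k=I$. Put $\Theta_{k-1}=G$ and $\Theta_{j-1}=F\Theta_j+G\Delta_j$ for $j=k-1,\dots,1$. Write $\Delta(z)=\sum z^j\Delta_j$ and $\Theta(z)=\sum z^j\Theta_j$.
2. Factor $E=(-1)^kD\Delta_0$ as $Z_1Z_2$ by Lemma 4.1, and put
$$R(z)=(z-1)^{k+3}(zI-Z_1^{-1})^{-1}(zI-Z_2^{-1})^{-1}.$$
3. Solve $zX\Theta(z)=(zI-D)\Delta(z)-R(z)$ for $X$, and obtain $Q_3$ from (2.1).

**Theorem 4.1.** *Let $n=km$ with $k,m\ge2$, let $\det\mathcal A>0$ and let $Q_2=Q/\delta_*$. Assume that $[G,\dots,F^{k-1}G]$ is nonsingular and that $E$ is nonderogatory. Then Algorithm 4.1 gives $\mathcal T^{k+3}=0$, with $Q_3$ real when the data are real. For almost every real choice of $(A,B,C,Q_1,Q)$, the two assumptions hold and no $Q_3$ gives $\mathcal T^{k+2}=0$.*

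*Proof.* Step 1 gives $(zI-F)\Theta(z)=G\Delta(z)$. In the basis $[G,\dots,F^{k-1}G]$, the matrix $F$ is a block companion matrix of $\Delta$. Thus $\det\Delta(z)=\det(zI-F)$, and $\det E=d=1$.

Since $k+3\ge3+2$, the function $R$ is a monic matrix polynomial of degree $k+1$, and $R(0)=-D\Delta_0$. The right side in step 3 therefore contains only the powers $z,\dots,z^k$. The recursion in step 1 shows that $[\Theta_0,\dots,\Theta_{k-1}]$ is nonsingular, so $X$ exists. With $\Pi=\begin{bmatrix}0\\I_m\end{bmatrix}$ we obtain

$$(zI-\mathcal K)\begin{bmatrix}\Theta(z)\\\Delta(z)\end{bmatrix}=\Pi R(z).$$

Multiplying on the right by $(zI-Z_2^{-1})(zI-Z_1^{-1})$ shows that $zI-\mathcal K$ is a left divisor of $(z-1)^{k+3}\Pi$. Hence $\mathcal T^{k+3}\Pi=0$. By controllability, the only $\mathcal K$-invariant subspace containing $W_0$ is $\mathbb C^N$, so $\mathcal T^{k+3}=0$.

For the last assertion, take $\mathcal X$ from the proof of Theorem 3.1. The two assumptions and the condition $U\notin\mathcal X$ are Zariski open conditions on $(F,G,D)$, invariant under a common scaling. They can all be met, because $D$ can give $E$ any nonsingular value and the products $L_XU$ are dense in $GL_N(\mathbb C)$.

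The rational map from real $(A,B,C,P,Q_2)$, with $C,P,Q_2$ symmetric, to real $(F,G,D)$ has dense image. Indeed, by Frobenius' factorization theorem, every real $D$ equals $Q_2^{-1}C$ with symmetric factors. Then take $P=\varepsilon I$, $A=\varepsilon F$ and $B^T=\varepsilon G$, and let $\varepsilon\to0$. So the three conditions fail only on a null set of real data. The change of variables $P\mapsto\delta_*P$ and (3.2) complete the proof. ∎

## 5. Preconditioner for Krylov Subspace Methods

When $\mathcal M$ preconditions unrestarted GMRES, the number of steps needed for the worst right-hand side is the degree of the minimal polynomial of $\mathcal K$. Here neither the condition $\det\mathcal A>0$ nor the scaling of $Q_2$ is needed.

**Theorem 5.1.** *Fix a problem (1.1) and $Q_2$. For almost every complex Hermitian $Q_1$, some $Q_3$ gives $\mathcal K$ a minimal polynomial of degree $r_*(m,n)$, and every $Q_3$ gives a degree $s$ with*

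$$s(mn+s)\ge N^2.\tag{5.1}$$

*Proof.* The first assertion follows from (3.2) and Lemma 3.6.

Suppose a matrix has a minimal polynomial of degree at most $s$. Its Weyr characteristics, taken over all eigenvalues, consist of at most $s$ positive integers with sum $N$. The dimension of its centralizer is the sum of their squares, which is at least $N^2/s$. Such matrices have at most $s$ distinct eigenvalues, so they form a set of dimension at most $N^2-N^2/s+s$. Left multiplication by the matrices $L_X$ adds at most $mn$ to this dimension. If (5.1) fails, the closure of the resulting set in $GL_N(\mathbb C)$ is proper and stable, and Lemma 3.6 applies. ∎

For a fixed ratio $n/m>1$ and all sufficiently large $m$, (5.1) forces $s\ge\lceil N^2/(mn)\rceil=r_*$. In this range GMRES generically cannot improve on the count of Theorem 3.1.

## 6. Examples

**Example 6.1.** Let

$$A=\begin{bmatrix}1&s\\-s&1\end{bmatrix},\qquad B=[1\ \ 0],\qquad C=1,\qquad Q_1=0,\qquad s\ge3.$$

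Suppose that $B^*Q_2^{-1}Q_3$ is Hermitian, as in [7]. Then the second entry of $Q_3$ vanishes, and

$$\det\mathcal T=s^2(1-Q_2^{-1}),\qquad\det(I-\mathcal T)=(2+s^2)Q_2^{-1}.$$

Convergence would require $|\det\mathcal T|<1$ and $|\det(I-\mathcal T)|<8$. Together these give $(2+s^2)(1-s^{-2})<8$, which is false for $s\ge3$. So no such method converges.

Without this restriction, the choice $Q_2=2+s^2$, $Q_3=[-s^2\ \ \ s(1+s^2)]$ gives

$$\mathcal T=\begin{bmatrix}0&-s&-1\\s&0&0\\-s^2&0&0\end{bmatrix},\qquad\mathcal T^3=0,$$

in agreement with $r_*(1,2)=3$.

**Example 6.2.** For $m<n$ with $\gcd(m,n)>1$, formula (1.4) depends only on the ratio $n/m$.

| Range of $n/m$ | $r_*$ |
|---|---|
| $1<n/m\le(3+\sqrt5)/2$ | 5 |
| $(3+\sqrt5)/2<n/m\le2+\sqrt3$ | 6 |
| $2+\sqrt3<n/m\le(5+\sqrt{21})/2$ | 7 |

The test problems in [7] have $n=2m$, for which $r_*=5$ on every mesh. The ratio $n=3m$ gives $r_*=6$.

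## 7. Conclusion

For almost every $Q_1$, the determinant is the only constraint on the spectra that the free block of the GLHSS splitting can produce. This yields the optimal convergence factor (1.3) for every problem (1.1), with no dominance assumption. When the factor is zero, the generic least number of steps is given exactly by (1.4).

For real parameters we have proved generic termination in $N$ steps for all block sizes, but the sharp count only for $n=km$ with $k,m\ge2$. Whether real parameters generically attain (1.4) for all block sizes remains open, as does the best that a sparse or norm-bounded $Q_3$ can achieve.
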